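# Consistency of Spectral Targeting in λ-GARCH Models: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines exactly when the principal components of the sample covariance matrix recover the eigenvectors of a strictly stationary λ-GARCH process. No moment condition is placed on the returns, and the pattern of volatility spillovers is arbitrary. Consistency fails if and only if two components are *resonant*, a property defined by the spillover graph and the truncated variances. In the diagonal model, infinite kurtosis makes repeated eigenvalues harmless: the eigenvectors are recovered even if the unconditional covariance matrix is the identity, or does not exist. The full spectral targeting estimator is consistent if and only if there is no resonant pair and $\rho(A+B)\le1$, which includes integrated models with infinite variance. If only the eigenvectors are targeted, the second condition disappears.

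**Keywords:** Multivariate GARCH, Principal components, Variance targeting, Heavy tails.

**JEL classifications:** C13, C32, C58.

## 1 Introduction

Orthogonal GARCH models (Alexander and Chibumba, 1997) are fitted by rotating returns onto their sample principal components and estimating univariate volatility equations. Hetland (2020) develops this procedure, as the spectral targeting estimator (STE), for the λ-GARCH model of Hetland, Pedersen and Rahbek (2019). He proves consistency when the unconditional covariance matrix exists and has simple eigenvalues. Both conditions are presented as necessary, the first from simulations and the second on grounds of identification. The identification concern also motivates van der Weide (2002).

The eigenvectors of the *conditional* covariance matrix are well defined without either condition. We therefore ask: for which λ-GARCH processes do sample principal components find them?

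We give a necessary and sufficient condition, and it shows that neither requirement is needed. Under heavy tails, sampling error in the variances can itself separate the components. Whether it does depends on where their large volatility bursts originate. We then obtain the exact consistency region of the two-step estimator.

Theory for variance targeting is given by Francq, Horváth and Zakoïan (2011, 2016) and Pedersen and Rahbek (2014). Vaynman and Beare (2014) and Pedersen (2016) allow infinite fourth moments but retain finite variance. For Gaussian data, the behavior of sample eigenvectors at a repeated eigenvalue is classical (Anderson, 1963).

The closest heavy-tailed results concern stochastic volatility. Janssen, Mikosch, Rezapour and Xie (2016) show, for components with a common tail index, that sums of squares can dominate cross products, so that sample eigenvectors approach the coordinate axes. They also give models where this fails. Heiny and Mikosch (2020) treat leading eigenvectors in growing dimension. The same mechanism underlies our diagonal case. Our contribution is an exact criterion for all eigenvectors under volatility feedback and arbitrary spillovers. It covers unequal tail indices and the boundary cases for second and fourth moments.

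Section 2 introduces the model and Section 3 the estimators. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The appendices contain the proofs.

### 1.1 Notation

For a vector or matrix, $|\cdot|$ is the sum of the absolute entries. The spectral radius is $\rho(\cdot)$, $e_j$ is the $j$th unit vector, and $\odot$ and $\otimes$ are the Hadamard and Kronecker products. For a sequence, $\|\xi\|_r=(\sum_{t=1}^T|\xi_t|^r)^{1/r}$. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. The positive constants $c$ and $K$ may change from line to line. The dimension $p$ is fixed.

## 2 The λ-GARCH model and its spillover graph

Let $V$ be an orthogonal $p\times p$ matrix, and let

$$X_t=VY_t,\qquad Y_t=\Lambda_t^{1/2}Z_t,\qquad \Lambda_t=\operatorname{diag}(\lambda_t),\tag{2.1}$$

$$\lambda_t=W+AY_{t-1}^{\odot2}+B\lambda_{t-1}=W+\mathcal A_{t-1}\lambda_{t-1},\tag{2.2}$$

where $B=\operatorname{diag}(b_1,\dots,b_p)$ and $\mathcal A_t=A\operatorname{diag}(Z_t^{\odot2})+B$.

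**Assumption 2.1.** For all $i,j$, we have $w_i>0$, $a_{ii}>0$, $a_{ij}\ge0$ and $b_i\ge0$. The top Lyapunov exponent of $(\mathcal A_t)$ is negative, and $(X_t)$ is the strictly stationary, ergodic solution.

**Assumption 2.2.** The $Z_t$ are iid with independent coordinates. Each coordinate has unit variance, moments of all orders, and a symmetric, bounded, continuous and strictly positive density.

Assumption 2.1 implies $b_i<1$. Assumption 2.2 covers Gaussian innovations, and it allows the returns to have arbitrarily heavy power tails.

Draw an edge $j\to i$ if $a_{ij}>0$. Call $j$ an *ancestor* of $i$ if a path leads from $j$ to $i$, so each component is its own ancestor. A *class* is a maximal set of mutual ancestors. For a set $C$, let $\mathcal A_t^C$ be the corresponding diagonal block of $\mathcal A_t$. The *index* $\beta_C$ of a class is the unique positive root of

$$\ell_C(s)=\lim_{n\to\infty}n^{-1}\log E|\mathcal A_1^C\cdots\mathcal A_n^C|^s,$$

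see Appendix C. For $C=\{i\}$ it solves $E(a_{ii}z_{i,t}^2+b_i)^s=1$. Its position relative to 1 and 2 can be read from

$$\ell_C(1)=\log\rho(A_{CC}+B_{CC}),\qquad \ell_C(2)=\log\rho\big(E[(\mathcal A_t^C)^{\otimes2}]\big).$$

For each component $i$ we define three objects:

- $\alpha_i$ is the smallest index among the classes of its ancestors.
- $m_i$ is the largest number of classes of index $\alpha_i$ visited by one path ending at $i$.
- A *driver* of $i$ is the last class of index $\alpha_i$ on a path attaining $m_i$. The set of drivers is $D_i$.

The drivers are the classes that produce the largest values of $\lambda_{i,t}$. By Lemma B.2,

$$P(\lambda_{i,t}>x)\asymp x^{-\alpha_i}(\log x)^{m_i-1}.\tag{2.3}$$

Thus $y_{i,t}$ has finite variance if and only if $\alpha_i>1$, and a finite fourth moment if and only if $\alpha_i>2$.

## 3 Spectral targeting estimation

### 3.1 The moment estimator

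Let $\hat H=T^{-1}\sum_{t=1}^TX_tX_t'=\hat V\operatorname{diag}(\hat\lambda)\hat V'$ be a spectral decomposition. The order and signs of the components do not affect the conditional covariance matrix. We therefore measure the error by

$$d(\hat V,V)=\min_P|\hat VP-V|,$$

where $P$ ranges over signed permutation matrices.

### 3.2 The profiled quasi maximum likelihood estimator

Let $\vartheta=(w,a_1,\dots,a_p,b)$ range over $\Theta=[\underline w,\bar w]\times[0,\bar a]^p\times[0,\bar b]$, where $\underline w>0$ and $\bar b<1$. With $\hat Y_t=\hat V'X_t$ and $\hat h_1=\underline w$, put

$$\hat h_t=w+\sum_ja_j\hat y_{j,t-1}^2+b\hat h_{t-1},\qquad \hat L_T^{(i)}(\vartheta)=\frac1T\sum_{t=1}^T\Big(\log\hat h_t+\frac{\hat y_{i,t}^2}{\hat h_t}\Big).$$

The STE of equation $i$ minimizes $\hat L_T^{(i)}$ over $\Theta$ subject to

$$w=(1-b)\hat\lambda_i-\sum_ja_j\hat\lambda_j.\tag{3.1}$$

We call the minimizer without (3.1) the *eigenvector targeting estimator* (ETE). It has one more free parameter per equation.

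Either estimator is *consistent* if it exists with probability tending to one and, after relabeling by a minimizing $P$, $(\hat V,\hat W,\hat A,\hat B)\overset p\to(V,W,A,B)$.

## 4 Large-sample properties

Write $\mu_i(x)=E[\lambda_{i,t}\wedge x]$.

**Definition 4.1.** Two distinct components $i$ and $j$ are

- *coupled* if they have a common driver, or if both $\alpha_i>2$ and $\alpha_j>2$;
- *tied* if $\mu_i(x)/\mu_j(x)\to1$ as $x\to\infty$, or if $\alpha_i=\alpha_j<1$;
- *resonant* if they are coupled and tied.

Components with finite variances are tied exactly when their variances are equal. We first characterize consistency of the rotation.

**Theorem 4.1.** *Under Assumptions 2.1–2.2, $d(\hat V,V)\overset p\to0$ if and only if there is no resonant pair. If there is one, convergence fails along every subsequence.*

The proof studies $S=\sum_{t=1}^TY_tY_t'$. Its $i$th diagonal entry fluctuates on the scale

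$$\sigma_i=\begin{cases}\big(T(\log T)^{m_i-1}\big)^{1/\alpha_i},&\alpha_i<2,\\ \big(T(\log T)^{m_i}\big)^{1/2},&\alpha_i=2,\\ T^{1/2},&\alpha_i>2.\end{cases}\tag{4.1}$$

Sampling error alone keeps $|S_{ii}-S_{jj}|$ at least of order $\sigma_i\vee\sigma_j$. The cross product $S_{ij}$ reaches the order $(\sigma_i\sigma_j)^{1/2}$ only for coupled pairs. These are therefore the only pairs that need a population gap.

The two extreme graphs give simple criteria.

**Corollary 4.1.1 (Diagonal model).** *Let $A$ be diagonal. Then $d(\hat V,V)\overset p\to0$ if and only if no two components with finite fourth moments have the same variance.*

**Corollary 4.1.2 (Irreducible spillovers).** *Let $A$ be irreducible and $p\ge2$. Then $d(\hat V,V)\overset p\to0$ if and only if one of the following holds:*

1. *$\rho(A+B)<1$ and the entries of $(I_p-A-B)^{-1}W$ are distinct;*
2. *$\rho(A+B)=1$ and the entries of the right Perron vector of $A+B$ are distinct.*

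The second step requires one further assumption.

**Assumption 4.1.** For every $i$, $\vartheta_i=(w_i,a_{i1},\dots,a_{ip},b_i)\in\Theta$ and $0<b_i<\bar b$.

**Theorem 4.2.** *Under Assumptions 2.1–2.2 and 4.1:*

*(a) The ETE is consistent if and only if there is no resonant pair.*

*(b) The STE is consistent if and only if there is no resonant pair and $\rho(A+B)\le1$.*

Finite variance is equivalent to $\rho(A+B)<1$. At $\rho(A+B)=1$ some targets $\hat\lambda_i$ diverge, but (3.1) can still be met by a vanishing change in $b_i$. For $p=1$, part (b) says that ordinary variance targeting is consistent for IGARCH(1,1).

**Remark 4.2.1 (Rates).** Convergence can be slow. In a diagonal model with common index $\alpha\in(1,2)$, we have $ES_{ij}^2=O(T)$ for $i\ne j$. Lemma B.5 and the Davis–Kahan inequality then give $d(\hat V,V)=O_P(T^{1/2-1/\alpha})$, whatever the variances. In case 2 of Corollary 4.1.2, the cross products are $O_P(T)$ and the gaps have order $T\log T$, so $d(\hat V,V)=O_P(1/\log T)$.

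## 5 Illustrations

The innovations are Gaussian in this section.

### 5.1 An identity covariance matrix

Let $p\ge2$, $A=aI_p$, $B=bI_p$ and $w_i=1-a-b$. Then $E[X_tX_t']=I_p$ for every $V$. The fourth moment is finite if and only if $(a+b)^2+2a^2<1$.

For $(a,b)=(0.05,0.85)$ this quantity is $0.815$, and the STE is inconsistent. For $(a,b)=(0.12,0.87)$ it is $1.0089$, and the STE is consistent. In the second case, $\hat H$ converges to a matrix carrying no information about $V$, while its eigenvectors converge to the columns of $V$.

### 5.2 A one-way spillover

Let $p=2$ and $a_{21}>0=a_{12}$, with class indices $\beta_1,\beta_2$. Theorem 4.1 and (B.6) give the following classification.

| Indices | The sample eigenvectors are consistent |
|---|---|
| $\beta_2\le\beta_1$ and $\beta_2\le2$ | always |
| $\beta_1<\beta_2$ and $\beta_1<1$ | never |
| $\beta_1=1<\beta_2$ | if and only if $a_{21}+a_{22}+b_2\ne1$ |
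| all other cases | if and only if the variances differ |

In the second row, an arbitrarily small spillover destroys the consistency that holds at $a_{21}=0$. Consistency returns if $a_{22}$ is raised until $\beta_2\le\beta_1$.

## 6 Extensions and concluding remarks

We have found the exact consistency regions of sample principal components and of spectral targeting in the λ-GARCH model. There are two separate obstructions. Resonance prevents estimation of the rotation, while $\rho(A+B)>1$ makes the targeting restriction incompatible with the true dynamics. Freeing the intercept removes the second.

The proofs use independence of the innovation coordinates and a fixed dimension. A common shock in $Z_t$ could couple classes that the graph separates, so the criterion would need modification. That case, and growing $p$, remain open.

## Appendix A: Proofs

The proofs rely on the lemmata in Appendix B. Note that $S=TV'\hat HV$.

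### A.1 Proof of Theorem 4.1 and its corollaries

Let $i,j$ be coupled, so that $\sigma_i=\sigma_j=\sigma$. By Lemma B.4(c),

$$S_{ii}-S_{jj}=T\big(\mu_i(\sigma)-\mu_j(\sigma)\big)+O_P(\sigma).$$

By (2.3) and Lemma B.3,

$$T\mu_i(\sigma)=O(\sigma)+\begin{cases}TE\lambda_{i,t},&\alpha_i>1,\\ c_iT(\log\sigma)^{m_i},&\alpha_i=1,\\0,&\alpha_i<1,\end{cases}\tag{A.1}$$

and the same case applies to $j$. In the first two cases the main term is of larger order than $\sigma$. Hence $|S_{ii}-S_{jj}|/\sigma$ is $O_P(1)$ if the pair is tied, and tends to infinity in probability otherwise.

Combine this with Lemmata B.5 and B.6(a)–(b). For every $\delta>0$ there are events $\Omega_T$, eventually of probability at least $1-\delta$, on which the general hypotheses of Lemma B.7 hold with deterministic bounds. Uncoupled pairs are of kind (U), coupled untied pairs of kind (G), and resonant pairs of kind (R).

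Suppose there is no resonant pair. Lemma B.7(a) applies to every sequence of outcomes chosen from the $\Omega_T$, so its conclusion holds uniformly on these events. As $\delta$ is arbitrary, after relabeling,

$$V'\hat V\overset p\to I_p,\qquad T\hat\lambda_j=S_{jj}+o_P(\sigma_j).\tag{A.2}$$

Otherwise, choose a resonant pair $\{i,j\}$ with the largest scale, and take $\delta=1/50$. Suppose $d(\hat V,V)\overset p\to0$ along a subsequence. By Lemma B.6(c), we can select outcomes in $\Omega_T$ along which $|S_{ij}|\ge c\sigma_j$ and $S$ has an eigenvector $e_j+o(1)$. This contradicts Lemma B.7(b).

If $A$ is diagonal, each component is its own only driver, which gives Corollary 4.1.1. If $A$ is irreducible, all pairs are coupled. Corollary 4.1.2 then follows from Definition 4.1, using Lemma B.3 when $\rho(A+B)=1$. ∎

### A.2 Proof of Theorem 4.2

*Necessity.* A resonant pair rules out consistency by Theorem 4.1. For the STE, (3.1) gives $\hat\lambda=\hat W+(\hat A+\hat B)\hat\lambda$ with $\hat W>0$ and $\hat\lambda\ge0$. Thus $\rho(\hat A+\hat B)<1$, and consistency forces $\rho(A+B)\le1$.

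*Sufficiency for the ETE.* Assume there is no resonant pair, and put $\hat U=V'\hat V\overset p\to I_p$. For orthogonal $U$ with columns $U_j$, define

$$h_t(\vartheta,U)=\sum_{n\ge0}b^n\Big(w+\sum_ja_j(U_j'Y_{t-1-n})^2\Big),\qquad l_t(\vartheta,U)=\log h_t+\frac{(U_i'Y_t)^2}{h_t}.$$

Let $L_T=T^{-1}\sum_tl_t$. Since $Y_t$ has a moment of positive order, $l_t$ is almost surely continuous and $E\sup|\log h_t|<\infty$. Also $l_t\ge\log\underline w$. The initial value is irrelevant, because

$$\sup_\vartheta|\hat L_T^{(i)}(\vartheta)-L_T(\vartheta,\hat U)|\le\frac KT\Big(\sup_{\vartheta,U}h_1\Big)\sum_{t\ge1}\bar b^{\,t}(1+|Y_t|^2)\to0\quad\text{a.s.}$$

Put $l^*=El_t(\vartheta_i,I_p)$. Then

$$El_t(\vartheta,I_p)-l^*=E\big[\lambda_{i,t}/h_t-1-\log(\lambda_{i,t}/h_t)\big]\in[0,\infty].$$

If this vanishes, then $h_t=\lambda_{i,t}$ almost surely, so

$$w-w_i+\sum_j(a_j-a_{ij})y_{j,t}^2+(b-b_i)\lambda_{i,t}=0\quad\text{a.s.}$$

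Since $Y_t$ has a conditional density and $\lambda_{i,t}$ is not constant, this gives $\vartheta=\vartheta_i$.

We now use the covering argument of Wald (1949). By monotone convergence, each $(\vartheta,I_p)$ with $\vartheta\ne\vartheta_i$ has a neighborhood over which $E\inf l_t>l^*$. Compactness and the ergodic theorem give, for each open neighborhood $\mathcal N$ of $\vartheta_i$, an $\eta>0$ with

$$P\Big(\inf_{\Theta\setminus\mathcal N}\hat L_T^{(i)}\ge l^*+\eta\Big)\to1.\tag{A.3}$$

Near $\vartheta_i$, both $a_i$ and $b$ are bounded away from zero. For any fixed $N$, therefore, $h_t\ge c\sum_{n=1}^N(U_i'Y_{t-n})^2$. By Cauchy–Schwarz, uniformly in $U$,

$$\frac{(U_i'Y_t)^2}{h_t}\le KY_t'\Big(\sum_{n=1}^NY_{t-n}Y_{t-n}'\Big)^{-1}Y_t.$$

Lemma B.8 makes this envelope integrable. The uniform ergodic theorem and dominated convergence now give

$$\hat L_T^{(i)}(\vartheta_T)\overset p\to l^*\quad\text{whenever }\vartheta_T\overset p\to\vartheta_i.\tag{A.4}$$

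Taking $\vartheta_T=\vartheta_i$ in (A.4) and using (A.3) proves (a).

*Sufficiency for the STE.* By (A.3)–(A.4), it suffices to find $\vartheta_T\overset p\to\vartheta_i$ satisfying (3.1). If $\rho(A+B)\le1$, every $\alpha_i\ge1$. Then (A.1), (A.2) and Lemma B.4(c) give $\sigma_i=o_P(T\hat\lambda_i)$. Summing (2.2),

$$(1-b_i)\sum_t\lambda_{i,t}=Tw_i+\sum_ja_{ij}S_{jj}+O_P(1).$$

Here $\sum_t\lambda_{i,t}=S_{ii}+O_P(\sigma_i)$, and $\sigma_j=O(\sigma_i)$ whenever $a_{ij}>0$. Hence

$$\delta_T:=(1-b_i)\hat\lambda_i-\sum_ja_{ij}\hat\lambda_j-w_i=O_P(\sigma_i/T)=o_P(\hat\lambda_i).$$

Replace $b_i$ by $b_i+\delta_T/\hat\lambda_i$ in $\vartheta_i$. The resulting point satisfies (3.1), converges to $\vartheta_i$, and lies in $\Theta$ with probability tending to one. ∎

## Appendix B: Lemmata

Assumptions 2.1–2.2 hold throughout.

### B.1 Lemmata on tails and truncated means

Call $(\alpha_i,m_i)$ the *type* of $i$. A type is *heavier* if it has smaller $\alpha$, or equal $\alpha$ and larger $m$. A *parent* of a class $C$ is a component outside $C$ with an edge into $C$. For $i\in C$, the definitions leave two cases.

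- **Case I, $\beta_C>\alpha_i$.** The heaviest parents have the type of $i$, and $D_i$ is the union of their sets of drivers.
- **Case II, $\beta_C=\alpha_i$.** Here $D_i=\{C\}$. If $m_i=1$, all parents have $\alpha_j>\alpha_i$. Otherwise the heaviest parent has type $(\alpha_i,m_i-1)$.

Every driver of $i$ falls under Case II and has the type of $i$. Inductions run over the classes, parents first.

Let $J$ be the set of ancestors of $i$, and put $\bar\lambda_t=|\lambda_{J,t}|$. Since $a_{kk}>0$, each $k\in J$ is joined to $i$ by a path $k=k_0,\dots,k_p=i$, and

$$\lambda_{i,t+p}\ge\lambda_{k,t}\prod_{l=0}^{p-1}a_{k_{l+1}k_l}z_{k_l,t+l}^2.\tag{B.1}$$

Put $Q_t=W_C+\sum_{j\notin C}A_{Cj}y_{j,t-1}^2$ and $\Pi_{t,n}=\mathcal A_{t-1}^C\cdots\mathcal A_{t-n}^C$. Then

$$\lambda_{C,t}=\sum_{n\ge0}\Pi_{t,n}Q_{t-n}.$$

The whole process $(Q_t)$ is independent of the innovations of $C$. For $\phi\in(0,1)$, let $R_t=\sup_n\phi^{-2n}|\Pi_{t,n}|$ and $\tilde Q_t=\sup_n\phi^n|Q_{t-n}|$, so that

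$$|\Pi_{t,n}Q_{t-n}|\le\phi^{2n}R_t|Q_{t-n}|\le\phi^nR_t\tilde Q_t.\tag{B.2}$$

**Lemma B.1 (Matrix products).** *Let $\pi_n=|\Pi_{0,n}|$ and $G(x)=\sum_{n\ge0}P(\pi_n>x)$.*

*(a) If $0<s<\beta_C$, then $E\pi_n^s$ decays geometrically, and $ER_t^s<\infty$ for $\phi$ close to one.*

*(b) For all $x>0$, $c(1\wedge x^{-\beta_C})\le G(x)\le Kx^{-\beta_C}$.*

*(c) If $0<s<\alpha_i$, then $E|\mathcal A_n^J\cdots\mathcal A_1^J|^s$ decays geometrically.*

*Proof.* Part (a) follows from $\ell_C(s)<0$.

For (b), let $\pi^*=\sup_n\pi_n$. The lower bound follows from $G(x)\ge P(\pi^*>x)$ and Lemma C.1. For the upper bound, stop at the first $n$ with $\pi_n>x$. Submultiplicativity and Markov's inequality give

$$G(x)\le E[(\pi^*/x)^s;\pi^*>x]\sum_nE\pi_n^s\le Kx^{-\beta_C}.$$

For (c), expand the block triangular product into $O(n^p)$ terms. Each term consists of at most $p$ runs of diagonal blocks, of total length at least $n-p$, separated by single off-diagonal blocks. These factors are independent, so (a) applies. ∎

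For triangular recursions, sharper forms of the next bound are given by Matsui and Świątkowski (2018) with distinct indices, and by Damek and Matsui (2021) in dimension two. We need only its order.

**Lemma B.2 (Tail order).** *Relation (2.3) holds.*

*Proof.* Say that a variable has type $(\alpha,m)$ if its tail has the order in (2.3). By Potter's bounds, the type is preserved under multiplication by an independent positive variable with a moment of order above $\alpha$. By induction, $|Q_t|$ has the type of the heaviest parent, or is constant. A union bound gives the same for $\tilde Q_t$. By (B.1), it suffices to find the type of $|\lambda_{C,0}|$.

In Case I, (B.1) gives the lower bound. The upper bound follows from $|\lambda_{C,0}|\le KR_0\tilde Q_0$ and Lemma B.1(a).

In Case II, write $(\alpha,m)=(\alpha_i,m_i)$. Choose $s\in((\alpha-1)_+,\alpha)$ and $\phi$ with $ER_t^s<\infty$. Put

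$$\psi(y)=y^s(y\wedge1),\qquad \xi_n=|\Pi_{0,n}Q_{-n}|/x,\qquad\eta_n=\pi_nR_{-n}\tilde Q_{-n}/x.$$

The three random factors of $\eta_n$ are independent, and $\xi_{n+l}\le\phi^l\eta_n$. Lemma B.1(a)–(b) gives

$$\sum_nE\psi(y\pi_n)=\int_0^\infty G(v/y)\psi'(v)\,dv\le K(y^\alpha\wedge y^s).$$

Since $\xi_n\le\pi_n\tilde Q_{-n}/x$, it follows that

$$\sum_nE[(\xi_n\wedge1)\eta_n^s]\le KE\big[(\tilde Q_0/x)^\alpha\wedge(\tilde Q_0/x)^s\big]\le Kx^{-\alpha}(\log x)^{m-1}.\tag{B.3}$$

Telescoping gives

$$\Big(1\wedge\sum_n\xi_n\Big)^{1+s}\le(1+s)\sum_n(\xi_n\wedge1)\Big(\sum_{l\ge n}\xi_l\Big)^s\le K\sum_n(\xi_n\wedge1)\eta_n^s,$$

which proves the upper bound.

For the lower bound, let $N=\#\{n:\xi_n>1\}$. Then $N^2\le2\sum_n1\{\xi_n>1\}\sum_{l\ge n}\xi_l^s$, so $EN^2$ also obeys (B.3). Let $\underline\pi>0$ be the smallest entry of $\Pi_{-n,p}$. We have $x\xi_{n+p}\ge\pi_n\underline\pi|Q_{-n-p}|$, with independent factors. By Lemma B.1(b),

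$$EN\ge cE\big[1\wedge(\underline\pi|Q_0|/x)^\alpha\big]\ge cx^{-\alpha}(\log x)^{m-1}.$$

Finally, $P(|\lambda_{C,0}|>x)\ge P(N\ge1)\ge(EN)^2/EN^2$. ∎

**Lemma B.3 (Integrated components).** *If $\alpha_i=1$, then for some $c_i>0$,*

$$\mu_i(x)=c_i(\log x)^{m_i}+O\big((\log x)^{m_i-1}\big).$$

*If also $\beta_C=1$, then $(c_k)_{k\in C}$ is a right Perron vector of $\bar A=A_{CC}+B_{CC}$.*

*Proof. Step 1: a renewal estimate.* Suppose $\beta_C=1$. Let $u,r$ be positive left and right Perron vectors of $\bar A$, with $u'r=1$. The function $f(y)=1-e^{-y}$ satisfies

$$f(y_1)+f(y_2)-f(y_1+y_2)=f(y_1)f(y_2).\tag{B.4}$$

For nonzero $v\ge0$, put $\Phi(v)=\sum_nEf(u'\Pi_{0,n}v)\le K|v|^{1/2}$ and $\Psi(v)=\Phi(v)/u'v$. We claim that, for some constant $\gamma$,

$$\Psi(v)=\gamma\log(1/u'v)+O(1)\qquad\text{for }u'v\le1.$$

Lemma B.1(b) gives

$$\sum_nE[(u'\Pi_{0,n}v)^2\wedge1]\le K|v|.\tag{B.5}$$

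By (B.4), therefore, $|\Phi(v)+\Phi(\tilde v)-\Phi(v+\tilde v)|\le K|v+\tilde v|$. In particular $|\Psi(v)-\Psi(2v)|\le K$. Since $\Psi$ is monotone along rays, $|\Psi(\varepsilon v)-\Psi(v)|\le K(1+|\log\varepsilon|)$. These bounds give, uniformly in $\varepsilon>0$,

$$\varepsilon^{-1}\Phi(\varepsilon v)=\sum_ku_kv_k\Psi(\varepsilon e_k)+O(1+|v|^2).$$

Insert this in $\Phi(\varepsilon e_l)=f(\varepsilon u_l)+E\Phi(\varepsilon\mathcal A_0^Ce_l)$ to obtain

$$\Psi(\varepsilon e_l)=\sum_k\frac{u_k\bar A_{kl}}{u_l}\Psi(\varepsilon e_k)+O(1).$$

The coefficients form an irreducible stochastic matrix, so the values $\Psi(\varepsilon e_k)$ differ by $O(1)$. With $g(y)=\Psi(e^{-y}r)$, we conclude that

$$\Psi(v)=g(-\log u'v)+O(1),\qquad |g(y_1)-g(y_2)|\le K(1+|y_1-y_2|).$$

Take $y_1,y_2\ge0$, and set $v_0=e^{-y_1}r$, $v_n=\mathcal A_n^Cv_{n-1}$ and $M_n=u'v_n$. This martingale tends to zero. Let $\tau$ be the first $n$ with $M_n>1$. Optional stopping gives $E[M_\tau;\tau<\infty]=M_0$, and by (B.5),

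$$E[M_\tau^2;\tau<\infty]\le KE\sum_{n<\tau}M_n^2\le KM_0.$$

With $\varepsilon=e^{-y_2}$, the strong Markov property gives

$$\Phi(\varepsilon v_0)=E\sum_{n<\tau}f(\varepsilon M_n)+E[\Phi(\varepsilon v_\tau);\tau<\infty].$$

Dividing by $\varepsilon M_0$ and using the preceding bounds,

$$g(y_1+y_2)=M_0^{-1}E\sum_{n<\tau}M_n+g(y_2)+O(1).$$

Subtracting the case $y_2=0$ shows that $g(y_1+y_2)=g(y_1)+g(y_2)+O(1)$. Fekete's lemma, applied to $K+g$ and $K-g$, gives $g(y)=\gamma y+O(1)$. This proves the claim.

*Step 2: induction.* Write $m=m_i$, and let $\approx$ denote equality up to $O((\log x)^{m-1})$. For $k\in C$ and large $x$, compare $\lambda_{k,1}\wedge x$ with $\sum_j(\mathcal A_0)_{kj}(\lambda_{j,0}\wedge x)$. They differ by $w_k$ unless $(1+|\mathcal A_0|)\bar\lambda_0>x/2$, and always by at most $(1+|\mathcal A_0|)x$. Taking expectations and using (2.3),

$$\mu_k(x)\approx\sum_j(A+B)_{kj}\mu_j(x).\tag{B.6}$$

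In Case I, $I-\bar A$ is invertible, so the expansion is inherited from the parents.

In Case II, the parents have $\mu_j\approx0$. Thus $(I-\bar A)\mu_C\approx0$ and $\mu_C\approx r\,u'\mu_C$. With $q=u'Q_0$,

$$u'\mu_C(x)\approx xEf(u'\lambda_{C,0}/x)\approx xE\Phi(Q_0/x)\approx\gamma E[q\log(x/q);q\le x].$$

The first error is at most $KxE[(\bar\lambda_0/x)^2\wedge1]$. The second is controlled by telescoping (B.4) and applying (B.3). The third follows from Step 1.

The last expectation equals $\int_0^xE[q;q\le y]\,dy/y$. If $m=1$, then $E[q;q\le y]=Eq+O(y^{-\delta})$ for some $\delta>0$. If $m\ge2$, the truncation used for (B.6) and the induction hypothesis give

$$E[q;q\le y]=c(\log y)^{m-1}+O\big((\log y)^{m-2}\big).$$

Integration yields the expansion. Positivity of $c_i$ follows from (2.3). ∎

### B.2 Lemmata for the first step

For $M>1$, let $\mathcal E_t(M)$ be the event that $1/M\le z_{k,t+l}^2\le M$ for all $k$ and all $0\le l\le p$.

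**Lemma B.4 (Diagonal entries).**

*(a) If the $\xi_t\ge0$ are identically distributed with $P(\xi_t>x)=O(P(\lambda_{i,t}>x))$, then $\|\xi\|_r=O_P(\sigma_i)$ for $r=2$ and for $\alpha_i<r<2$.*

*(b) For every $\delta>0$ there are $\varepsilon,M>0$ such that, for large $T$,*

$$P\Big(\sum_{t\le T-p}\lambda_{i,t}^21_{\mathcal E_t(M)}\ge\varepsilon^2\sigma_i^2\Big)\ge1-\delta.$$

*(c) Both $S_{ii}$ and $\sum_t\lambda_{i,t}$ equal $T\mu_i(\sigma_i)+O_P(\sigma_i)$.*

*Proof.* Put $\alpha^*=\alpha_i\wedge2$. For (a), $P(\|\xi\|_r>x\sigma_i)\le TE[(\xi_0/(x\sigma_i))^r\wedge1]$. By (2.3), the upper limit of the right side is $O(x^{-\alpha^*})$.

Next fix any $\varepsilon>0$, and put $x=\varepsilon\sigma_i$ and $\zeta_t=(\lambda_{i,t}/x)\wedge1$. Let $\psi(y)=y^s(y\wedge1)$, where $s=1$ if $\alpha_i>1$ and $s=\alpha_i/2$ otherwise. For large $T$, (2.3) gives

$$TE\zeta_0^2\asymp TE\psi(\bar\lambda_0/x)\asymp\varepsilon^{-\alpha^*},$$

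with constants independent of $\varepsilon$.

Write $\lambda_{J,n}=\mathcal A_{n-1}^J\cdots\mathcal A_0^J\lambda_{J,0}+\lambda_n^\circ$, where $\lambda_n^\circ$ is independent of $\lambda_0$. Define $\zeta_n^\circ$ from $\lambda_n^\circ$ as above. For $k=1,2$,

$$\operatorname{Cov}(\zeta_0^k,\zeta_n^k)\le E\big[\zeta_0^k(\zeta_n^k-(\zeta_n^\circ)^k)\big]\le2E|\mathcal A_{n-1}^J\cdots\mathcal A_0^J|^s\,E\psi(\bar\lambda_0/x).$$

By Lemma B.1(c),

$$\operatorname{Var}\sum_t\zeta_t^k\le K\varepsilon^{-\alpha^*}.\tag{B.7}$$

For (b), Chebyshev's inequality makes $P(\sum_t\zeta_t^2<p+2)\le\delta/2$ for small $\varepsilon$. Since $\mathcal E_t(M)$ is independent of $\zeta_t$, Markov's inequality then makes $P(\sum_t\zeta_t^21_{\mathcal E_t(M)^c}>1)\le\delta/2$ for large $M$. The last $p$ terms contribute at most $p$, so (b) follows.

For (c), take $\varepsilon$ large, so that by (a) we have $\max_t\lambda_{i,t}\le x$ with probability close to one. By (B.7),

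$$\sum_t(\lambda_{i,t}\wedge x)=T\mu_i(x)+O_P(\sigma_i),$$

and $T(\mu_i(x)-\mu_i(\sigma_i))\le TxP(\lambda_{i,0}>\sigma_i)=O(\sigma_i)$. Finally, the martingale $\sum_t(\lambda_{i,t}\wedge x)(z_{i,t}^2-1)$ has variance $O(\sigma_i^2)$. ∎

The next lemma averages over one diagonal entry, in the spirit of Wegner (1981). The difficulty is that changing one return changes all later volatilities. We cancel this effect using the Cayley–Hamilton theorem.

**Lemma B.5 (Separation of diagonal entries).** *For $i\ne j$, $\sigma_i/|S_{ii}-S_{jj}|=O_P(1)$.*

*Proof.* Fix $\delta$, and take $\varepsilon,M$ from Lemma B.4(b). Fix a residue modulo $p+1$. Consider the disjoint blocks $\{t,\dots,t+p\}\subset\{1,\dots,T\}$ whose starting point has that residue. Write

$$\chi(x)=\prod_k(x-b_k)=\sum_{l=0}^p\chi_lx^{p-l},$$

so that $\chi_0=1$, $\chi(B)=0$ and $\chi(1)>0$. In each block, change variables to

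$$\theta_t=y_{i,t}^2,\qquad u_{t,l}=y_{i,t+l}^2-\chi_l\theta_t\quad(1\le l\le p).$$

Condition on $\lambda_1$, all the $u_{t,l}$, and all squared returns in the sample not involved in this change. In

$$\lambda_{t+p+1}=B^{p+1}\lambda_t+\sum_{l=0}^pB^{p-l}(W+AY_{t+l}^{\odot2}),$$

the coefficient of $\theta_t$ is $\chi(B)Ae_i=0$. Thus $\theta_t$ affects volatilities only within its own block, and $\lambda_t$ is known at the start of each block.

Given $\lambda_1$, the squared returns have joint density $\prod_{k,t}\lambda_{k,t}^{-1}f_k(y_{k,t}^2/\lambda_{k,t})$, where $f_k$ is the density of $z_{k,t}^2$. Each factor involves at most one $\theta_t$. Hence the $\theta_t$ are conditionally independent, and $S_{ii}-S_{jj}$ equals $\chi(1)\sum\theta_t$ plus a known quantity.

Condition further on the cell of the grid $\eta\lambda_{i,t}\mathbb Z$ containing each $\theta_t$, with $\eta>0$ chosen below. This preserves independence. Call a block *regular* if $\mathcal E_t(M)$ holds at some point of its cell. Regularity is determined by the conditioning, and it is implied by $\mathcal E_t(M)$.

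At such a point, $y_{i,t+l}^2\ge c_M\lambda_{i,t}$ for $0\le l\le p$, because $a_{ii}>0$. Choose $\eta$ with $\eta\max_l|\chi_l|\le c_M/2$. Moving from that point within the cell multiplies every squared return and every volatility in the block by a factor in $[1/2,3/2]$. Each $f_k$ is continuous and positive on $[1/(3M),3M]$, so the conditional density varies by a bounded factor across the cell. Thus $\theta_t/\lambda_{i,t}$ has conditional density at most $K_M$ in each regular block.

By Lemma C.2, $S_{ii}-S_{jj}$ has conditional density at most $K_M(\sum_{\text{regular}}\lambda_{i,t}^2)^{-1/2}$. On the event in Lemma B.4(b), this sum is at least $\varepsilon^2\sigma_i^2/(p+1)$ for one of the residues. A union bound over residues gives

$$\limsup_TP(|S_{ii}-S_{jj}|\le x\sigma_i)\le\delta+K_{M,\varepsilon}\,x.$$

Let $x\to0$ and then $\delta\to0$. ∎

**Lemma B.6 (Off-diagonal entries).** *Let $i\ne j$.*

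*(a) $S_{ij}^2=O_P(\sigma_i\sigma_j)$.*

*(b) If $i,j$ are not coupled, then $S_{ij}^2=o_P(\sigma_i\sigma_j)$.*

*(c) If $i,j$ are coupled, then $\liminf_TP(|S_{ij}|\ge c\sigma_i)\ge1/20$ for some $c>0$.*

*Proof.* Given the absolute values of all innovations, $S_{ij}$ is a sum with independent symmetric signs. Its variance is

$$N_{ij}=\sum_ty_{i,t}^2y_{j,t}^2\le\|y_i^2\|_2\|y_j^2\|_2,$$

so (a) follows from Lemma B.4(a).

*Part (c).* By the Paley–Zygmund inequality, $S_{ij}^2\ge N_{ij}/2$ with conditional probability at least $1/12$. If $\alpha_i,\alpha_j>2$, then $N_{ij}/T$ has a positive limit. Otherwise, take $k$ in a common driver, so that $\sigma_k=\sigma_i$. By (B.1), $y_{i,t+p}^2y_{j,t+p}^2\ge c_M\lambda_{k,t}^2$ on $\mathcal E_t(M)$. Now apply Lemma B.4(b) to $k$.

*Part (b), reduction to drivers.* It suffices to prove $N_{ij}=o_P(\sigma_i\sigma_j)$. For jointly stationary nonnegative sequences, write $\xi\prec\xi^*$ if, for every $\varepsilon>0$,

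$$\lim_{M\to\infty}\limsup_TP\Big(\Big\|\Big(\xi_t-M\sum_{n=0}^M\xi^*_{t-n}\Big)_+\Big\|_2>\varepsilon\sigma_i\Big)=0.$$

This relation is transitive and preserved under sums. We claim that

$$y_i^2\prec1\ \text{ if }\alpha_i>2,\qquad y_i^2\prec\sum_{C\in D_i}|\lambda_C|\ \text{ if }\alpha_i\le2.\tag{B.8}$$

The first statement follows from $Ey_{i,t}^4<\infty$. For the second, note that $y_i^2\prec\lambda_i$. Indeed, after truncating $\lambda_{i,t}$ at a large multiple of $\sigma_i$, the squared norm of the remainder has mean $O(\sigma_i^2)E[z_{i,t}^4;z_{i,t}^2>M]$. This settles Case II.

In Case I, (B.2) gives

$$|\lambda_{C,t}|\le M\sum_{n=0}^M|Q_{t-n}|+KR_t\big(1\{R_t>M\}+\phi^M\big)\tilde Q_t.$$

Take $r=2$ if $\beta_C>2$, and $r\in(\alpha_i,\beta_C)$ otherwise. Choose $\phi$ with $ER_t^r<\infty$. Given $(Q_t)$, the expected value of $\|\cdot\|_r^r$ for the last term is $\delta_M\|\tilde Q\|_r^r$, where $\delta_M\to0$. Since $\|\tilde Q\|_r=O_P(\sigma_i)$ and $\|\cdot\|_2\le\|\cdot\|_r$, we get $|\lambda_C|\prec|Q|$. The constant and the lighter parents contribute $o_P(\sigma_i)$ to $\|Q\|_2$. Induction proves (B.8).

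*Part (b), orthogonality of drivers.* Let $C$ be a driver with $\beta_C\le2$, and let $\sigma_C$ be the scale of its members. Let $\omega_t\ge0$ depend only on innovations outside $C$, with $\|\omega\|_2\le1$. We show that

$$\sum_t\omega_t|\lambda_{C,t}|=o_P(\sigma_C).\tag{B.9}$$

All parents are lighter, so $\|\tilde Q\|_2=o_P(\sigma_C)$. Also $|\lambda_{C,t}|\le KR_t\tilde Q_t$, and $(R_t)$ is independent of $(\omega,Q)$. If $\beta_C>1$, choose $\phi$ with $ER_t<\infty$. The conditional mean of the sum is then at most $K\|\tilde Q\|_2$.

If $\beta_C\le1$, split the sum at $\omega_t=\delta$. At most $\delta^{-2}$ terms have $\omega_t>\delta$, and their indices are independent of $(R_t)$. They contribute $O_P(1)\|\tilde Q\|_2$. By Hölder's inequality and Lemma B.4(a), the other terms contribute at most $\delta^{1/3}\|\lambda_C\|_{3/2}=\delta^{1/3}O_P(\sigma_C)$. This proves (B.9).

Of two distinct drivers, one, say $C$, is not an ancestor of the other, $C^*$. We may then take $\omega$ in (B.9) to be any fixed time shift of $|\lambda_{C^*}|$, normalized. We may also take $\omega_t=T^{-1/2}$. For uncoupled $i,j$, all inner products between shifts of their bounding sequences in (B.8) are therefore $o_P(\sigma_i\sigma_j)$. Cauchy–Schwarz controls the remainders, and (b) follows. ∎

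The entries of $S$ can have very different sizes. The next lemma handles this by diagonal scaling, as in Barlow and Demmel (1990).

**Lemma B.7 (Eigenvectors under several scales).** *Consider a sequence of deterministic symmetric matrices $S$ and positive numbers $\sigma_k$. Put $\Delta_{kl}=|S_{kk}-S_{ll}|$. Suppose that $\Delta_{kl}\ge c(\sigma_k\vee\sigma_l)$ and $S_{kl}^2=O(\sigma_k\sigma_l)$ for $k\ne l$. Suppose also that each pair is assigned one of three kinds:*

- *(U) $S_{kl}^2=o(\sigma_k\sigma_l)$;*
- *(G) $\sigma_k=\sigma_l=o(\Delta_{kl})$;*
- *(R) $\sigma_k=\sigma_l$ and $\Delta_{kl}=O(\sigma_k)$.*

*(a) If no pair has kind (R), then for each $j$ there is an eigenvector $e_j+o(1)$ with eigenvalue $S_{jj}+o(\sigma_j)$. These eigenvalues are eventually distinct.*

*(b) Let $\{i,j\}$ have kind (R), with $|S_{ij}|\ge c\sigma_j$. Suppose $\sigma_k=O(\sigma_j)$ for every $k$ in a pair of kind (R). Then there is no sequence of eigenvectors $e_j+o(1)$.*

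*Proof.* Pairs of kind (U) or (G) satisfy

$$S_{kl}^2=o\big(\Delta_{kl}(\sigma_k\wedge\sigma_l)\big).\tag{B.10}$$

Fix $j$, a set $F\not\ni j$ containing no pair of kind (R), and a sequence $\tau>0$ such that

$$\tau=O(\Delta_{jk}),\qquad S_{kl}^2=o(\Delta_{jk}\tau)\qquad(k\in F,\ l\notin F).\tag{B.11}$$

For distinct $k,l\in F$, we have $\Delta_{kl}\le2(\Delta_{jk}\vee\Delta_{jl})$ and $c(\sigma_k\wedge\sigma_l)\le\Delta_{jk}\wedge\Delta_{jl}$. Thus (B.10) gives $S_{kl}^2=o(\Delta_{jk}\Delta_{jl})$.

Let $\Gamma=\operatorname{diag}(\Delta_{jk})_{k\in F}$, and let $|\nu-S_{jj}|\le\frac12\min_{k\in F}\Delta_{jk}$. The matrix $\Gamma^{-1/2}(S_{FF}-\nu I)\Gamma^{-1/2}$ has diagonal entries of modulus at least $1/2$ and off-diagonal entries $o(1)$. Its inverse is therefore bounded. By (B.11), uniformly in such $\nu$,

$$(S_{FF}-\nu I)^{-1}S_{FF^c}=o(1),\qquad S_{F^cF}(S_{FF}-\nu I)^{-1}S_{FF^c}=o(\tau).\tag{B.12}$$

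For (a), take $F^c=\{j\}$ and $\tau=\sigma_j$. Then (B.11) holds by (B.10). By the intermediate value theorem, the equation

$$\nu=S_{jj}-S_{jF}(S_{FF}-\nu I)^{-1}S_{Fj}$$

has a solution $\nu=S_{jj}+o(\sigma_j)$. It is an eigenvalue, with eigenvector $x_j=1$, $x_F=-(S_{FF}-\nu I)^{-1}S_{Fj}=o(1)$. The lower bound on $\Delta_{kl}$ makes these eigenvalues distinct.

For (b), suppose $Sx=\nu x$ with $x=e_j+o(1)$, and put $\tau=|\nu-S_{jj}|\vee\sigma_j$. Pass to a subsequence on which each $\sigma_k/\tau$ converges in $[0,\infty]$. Let $F=\{k:\sigma_k/\tau\to\infty\}$, which may be empty. It contains no member of a pair of kind (R), and pairs in $F\times F^c$ have kind (U). Hence (B.11) holds, and (B.12) applies at $\nu$.

Eliminating $x_F$ gives $(S_{F^cF^c}-\nu I)x_{F^c}=o(\tau)$, where the off-diagonal entries are $O(\tau)$. Row $j$ gives $S_{jj}-\nu=o(\tau)$, so eventually $\tau=\sigma_j$. Then $S_{ii}-\nu=O(\sigma_j)$, and row $i$ gives $S_{ij}=o(\sigma_j)$. This is a contradiction. ∎

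### B.3 Lemma for the second step

**Lemma B.8 (Integrable envelope).** *If every $b_k>0$ and $N=2p+5$, then*

$$E\Big[Y_N'\Big(\sum_{l=0}^{N-1}Y_lY_l'\Big)^{-1}Y_N\Big]<\infty.$$

*Proof.* Fix $i$. Since $\lambda_t\ge W$, we have $\bar\lambda_{t+1}\le K(1+|Z_t|^2)\bar\lambda_t$. Hence $\bar\lambda_{t+l}/\bar\lambda_t$ has all moments for each $l\ge0$. For any edge $j\to k$ and any $n\ge1$, positivity of $b_j$ and $b_k$ gives

$$\lambda_{k,t+n}\ge c_n\lambda_{j,t}\sum_{l=0}^{n-1}z_{j,t+l}^2.$$

The sum has negative moments of every order below $n/2$, because the innovation density is bounded. Chaining over paths with $p$ edges shows that $\bar\lambda_t/\lambda_{i,t+pn}$ has all moments of order below $n/2$. By Hölder's inequality, so does $\bar\lambda_{t+pn}/\lambda_{i,t+pn}$. Since $n$ is arbitrary, stationarity implies that $\bar\lambda_0/\lambda_{i,0}$ has all moments. The same then holds for $\lambda_{i,l}/\lambda_{i,0}$.

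Thus $x_l=\Lambda_0^{-1/2}Y_l$, $0\le l\le N$, has all moments. The quantity in the lemma equals $x_N'\Gamma^{-1}x_N$, where $\Gamma=\sum_{l<N}x_lx_l'$. Since $\lambda_{k,l}\ge b_k^N\lambda_{k,0}$, the conditional density of $v'x_l$ given the past is bounded, uniformly over Euclidean unit vectors $v$.

Take an $\varepsilon^2$-net of the unit sphere with at most $K\varepsilon^{-2p}$ points. Suppose that $\max_l|x_l|\le1/\varepsilon$ and that the smallest eigenvalue $\nu$ of $\Gamma$ is at most $\varepsilon^2$. Then some net point satisfies $|v'x_l|\le2\varepsilon$ for every $l<N$. Successive conditioning gives

$$P(\nu\le\varepsilon^2)\le K\varepsilon^{N-2p}+P(\max_l|x_l|>1/\varepsilon)\le K\varepsilon^5.$$

Hence $E\nu^{-2}<\infty$, and Cauchy–Schwarz completes the proof. ∎

## Appendix C: Results from the literature

**Lemma C.1 (Kesten, 1973, Theorem 3).** *Let $M_1,M_2,\dots$ be iid nonnegative $d\times d$ matrices with negative top Lyapunov exponent and almost surely no zero row. Suppose that the logarithms of the spectral radii of the strictly positive products of matrices in their support generate a dense subgroup of $\mathbb R$. Suppose also that, for some $s_0>0$,*

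$$E\Big(\min_i\sum_j(M_1)_{ij}\Big)^{s_0}\ge d^{s_0/2},\qquad E\big[|M_1|^{s_0}\log^+|M_1|\big]<\infty.$$

*Then $\lim_nn^{-1}\log E|M_1\cdots M_n|^s=0$ has a unique positive root $\beta$, and $P(\sup_n|M_1\cdots M_n|>x)\asymp x^{-\beta}$ as $x\to\infty$.*

The lemma applies to $\mathcal A_t^C$ for each class $C$. Its Lyapunov exponent is at most that of $\mathcal A_t$. Its row sums are at least $\min_ia_{ii}z_{i,t}^2$, which is positive and unbounded, and all its moments are finite. Its support contains the primitive matrices $xA_{CC}+B_{CC}$, $x>0$, whose spectral radii fill an interval. Finally, $\ell_C$ is convex and negative for small $s>0$, so it is negative on $(0,\beta_C)$ and positive beyond.

**Lemma C.2 (Rudelson and Vershynin, 2015, Theorem 1.2).** *If $\xi_1,\dots,\xi_n$ are independent with densities bounded by $K$, and $\sum_ka_k^2=1$, then $\sum_ka_k\xi_k$ has a density bounded by $\sqrt2K$.*
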